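# Growth of level sets of penalized complementarity functions on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Kum and Lim proved that the penalized natural residual merit function of a strictly feasible monotone symmetric cone complementarity problem has bounded level sets. We determine how large these sets can be. Under the same hypotheses, and for a class containing the penalized natural residual and generalized Fischer–Burmeister functions, the level set of height $t$ has radius $O(t^2)$ as $t\to\infty$. On every symmetric cone we find the exact worst-case exponent for continuous monotone maps, for affine monotone maps, and for gradients of convex quadratic functions. It is always $1$, $3/2$ or $2$. One further penalty term lowers it to $1$ in all cases. For continuous Cartesian $P_*(\kappa)$ maps, the quadratic bound is equivalent to strict feasibility.

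**Keywords** Complementarity functions · Level sets · Growth order · Error bounds · Symmetric cones

**Mathematics Subject Classification** Primary: 90C33

## 1 Introduction

A complementarity function (C-function) turns a symmetric cone complementarity problem (SCCP) into an equation $\Phi(x)=0$. A descent method for $\|\Phi\|$ stays in the level set of its starting point, so the size of that set controls the iterates. For the natural residual and Fischer–Burmeister functions, level sets may be unbounded even if the problem is monotone and strictly feasible. Adding the penalty $x_+y_+$ removes this defect. This was shown by Chen, Chen and Kanzow [3] for the orthant, by Chen, Sun and Sun [4] for second-order cones, and by Kum and Lim [9, Theorem 4.7] for the penalized natural residual on all symmetric cones.

Later work enlarged the supply of functions. Coercivity was proved for the penalized Fischer–Burmeister function in [8, 15], and for a class containing both penalized functions in [10]. Zhang and Gao [18] proved the C-function property for generalized Fischer–Burmeister functions with integer exponents and for their penalized versions. The growth of the unpenalized functions was compared by Tseng [17] and by Bi, Pan and Chen [1]. To our knowledge, the level set theorems for penalized functions on symmetric cones have remained qualitative.

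In this paper we replace boundedness by a sharp estimate. For strictly feasible problems that are monotone, or only Cartesian $P_*(\kappa)$, we prove
$$\|x\|+\|F(x)\|\le C(1+\|\Phi(x)\|)^2$$
with an explicit constant, and we prove the converse for continuous maps of these classes. Our main result, Theorem 5.8, gives the best exponent on every symmetric cone for three classes of strictly feasible monotone problems. For affine maps, the exponent is $1$ on orthants and on a single Lorentz cone, and $2$ on every other cone. If the linear part is also self-adjoint, as in convex quadratic programming, the answer changes in exactly one case: on the product of one nonpolyhedral Lorentz cone with a nontrivial orthant it is $3/2$. Superlinear growth is caused by the term $\langle x_-,F(x)_-\rangle$, and penalizing this term as well gives exponent $1$ on all cones.

The general estimate refines the trace argument of [9]. The classification needs other tools, namely an analysis of how Jordan frames turn at infinity and a construction of quadratic programs from polynomial curves.

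## 2 Euclidean Jordan algebras

Our reference is [5]. Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(xy)$. Let $\Omega$ be its open symmetric cone. We write $x\succeq0$ for $x\in\overline\Omega$ and $x\succ0$ for $x\in\Omega$. The spectral decomposition defines $x_+,x_-\succeq 0$ with $x=x_+-x_-$, $|x|=x_++x_-$ and $x_+x_-=0$. We put $\|x\|_1=\operatorname{tr}|x|$, so that $\|x\|\le\|x\|_1\le\sqrt r\,\|x\|$.

If $x,y\succeq0$ and $\langle x,y\rangle=0$, then $x=(x-y)_+$ and $y=(x-y)_-$ by Moreau's decomposition. In particular $x$ and $y$ share a Jordan frame.

The quadratic representation $P(a)$ is self-adjoint and maps $\overline\Omega$ into itself. It satisfies $P(a)e=a^2$ and $P(P(a)b)=P(a)P(b)P(a)$. Inversion reverses the order on $\Omega$. The Löwner–Heinz inequality [11] states that $0\preceq a\preceq b$ implies $a^s\preceq b^s$ for $0<s\le1$.

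The algebra $V$ is an orthogonal sum of simple ideals. A simple algebra of rank one is $\mathbb R$. A simple algebra of rank two will be called a *Lorentz algebra*; its cone is a nonpolyhedral second-order cone. Let $\mathbb S^k$ be the algebra of real symmetric $k\times k$ matrices. By the classification [5, Chapter V], a simple algebra of rank at least $k$ contains a copy of $\mathbb S^k$ whose primitive idempotents remain primitive. Such an embedding need not preserve the unit, but it preserves products, inner products and the maps $x\mapsto x_\pm$. When we say that $V$ *contains* a sum of matrix algebras, we mean an embedding of this kind.

We also use Hoffman's theorem [7]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear equations and inequalities.

## 3 Penalized complementarity functions

Given $F:V\to V$, the SCCP asks for $x$ such that
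$$x\succeq0,\qquad F(x)\succeq0,\qquad\langle x,F(x)\rangle=0 .$$
We call $F$ *strictly feasible* if $F(\hat x)\succ0$ for some $\hat x\succ0$. A map $V\times V\to V$ is a *C-function* if its zeros are exactly the pairs $x,y\succeq0$ with $\langle x,y\rangle=0$.

**Definition 3.1** A continuous map $\psi:V\times V\to V$ is *admissible*, with constant $\gamma>0$, if for all $x,y\in V$:

- (A1) $\psi(x,y)\preceq x$ and $\psi(x,y)\preceq y$;
- (A2) $\operatorname{tr}\psi(x,y)\ge-\gamma(\operatorname{tr}x_-+\operatorname{tr}y_-)$;
- (A3) if $x$ and $y$ lie in the span of a Jordan frame, then so does $\psi(x,y)$.

**Proposition 3.2** *For real $p>1$ and $-1\le\sigma<1$, the following maps are admissible:*
$$\psi_p(x,y)=x+y-(|x|^p+|y|^p)^{1/p},\qquad \chi_\sigma(x,y)=\frac{x+y-(x^2+y^2+2\sigma xy)^{1/2}}{1-\sigma}.$$

Here $\chi_{-1}(x,y)=x-(x-y)_+$ is the natural residual and $\chi_0=\psi_2$ is the Fischer–Burmeister function. Up to normalization, $\chi_\sigma$ is the Kanzow–Kleinmichel family studied in [14].

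*Proof* Continuity and (A3) are clear. In each case let $z$ denote the root in the formula. For (A2) it suffices to show
$$\operatorname{tr}z\le\operatorname{tr}|x|+\operatorname{tr}|y|.\tag{3.1}$$

For $\psi_p$, the Löwner–Heinz inequality gives $z\succeq|x|$ and $z\succeq|y|$, hence (A1). Put $s=1/p$, $a=|x|^p+\varepsilon e$ and $b=|y|^p+\varepsilon e$ with $\varepsilon>0$. Then $(a+b)^{s-1}$ is dominated by both $a^{s-1}$ and $b^{s-1}$. This gives Rotfel'd's inequality
$$\operatorname{tr}(a+b)^s=\langle a+b,(a+b)^{s-1}\rangle\le\operatorname{tr}a^s+\operatorname{tr}b^s .$$
Letting $\varepsilon\to0$ proves (3.1).

For $\chi_\sigma$ we have
$$z^2=(y+\sigma x)^2+(1-\sigma^2)x^2=\tfrac{1+\sigma}2(x+y)^2+\tfrac{1-\sigma}2(x-y)^2 .$$
The first expression gives $z\succeq y+\sigma x$, and (A1) follows by symmetry. Let $w=|x|+|y|+\varepsilon e$ and $u=x\pm y$. Since $-w\preceq u\preceq w$, the element $v=P(w^{-1/2})u$ satisfies $v^2\preceq e$. Therefore $P(u)w^{-1}=P(w^{1/2})v^2\preceq w$, and taking traces gives $\langle u^2,w^{-1}\rangle\le\operatorname{tr}w$. By the second expression, $\langle z^2,w^{-1}\rangle\le\operatorname{tr}w$. Hence
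$$0\le\langle(z-w)^2,w^{-1}\rangle\le2\operatorname{tr}w-2\operatorname{tr}z .$$
Letting $\varepsilon\to0$ again proves (3.1). □

From now on we fix an admissible $\psi$ and numbers $\alpha>0$, $\beta\ge0$, and we set
$$\phi(x,y)=\psi(x,y)+\alpha\,x_+y_+-\beta\,x_-y_-,\qquad\Phi(x)=\phi(x,F(x)).$$
Up to a positive factor, the penalized functions of [9] are the cases $\beta=0$, $\psi\in\{\chi_{-1},\chi_0\}$.

**Proposition 3.3** *Let $x,y\in V$ and $T=\|\phi(x,y)\|_1$. Then*
$$\max\{\operatorname{tr}x_-,\operatorname{tr}y_-\}+\beta\langle x_-,y_-\rangle\le T,\qquad\alpha\langle x_+,y_+\rangle\le(1+2\gamma)T.\tag{3.2}$$
*Moreover, $\phi(x,y)\succ0$ implies $x\succ0$ and $y\succ0$.*

*Proof* Write $\phi$ for $\phi(x,y)$. Let $c$ be the sum of the spectral idempotents of $x$ that belong to nonpositive eigenvalues. Then $cx_+=0$ and $cx_-=x_-$. By (A1) and the associativity of the inner product,
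$$-\operatorname{tr}\phi_-\le\langle c,\phi\rangle\le-\operatorname{tr}x_--\beta\langle x_-,y_-\rangle .$$
If $\phi\succ0$, the right inequality forces $c=0$, that is, $x\succ0$. The same argument applies to $y$. This proves the last assertion and the first part of (3.2). Finally, (A2) gives
$$\alpha\langle x_+,y_+\rangle=\operatorname{tr}\phi-\operatorname{tr}\psi(x,y)+\beta\langle x_-,y_-\rangle\le\operatorname{tr}\phi_++2\gamma\operatorname{tr}\phi_-.\qquad\square$$

**Lemma 3.4** *For all $x,y\in V$,*
$$\|\psi(x,y)\|_1\le2\operatorname{tr}y_++\gamma(\operatorname{tr}x_-+\operatorname{tr}y_-).\tag{3.3}$$
*If $x=\sum\lambda_ic_i$ and $y=\sum\mu_ic_i$ in a common Jordan frame, then*
$$\|\psi(x,y)\|_1\le2\sum_i(\min\{\lambda_i,\mu_i\})_++\gamma(\operatorname{tr}x_-+\operatorname{tr}y_-).\tag{3.4}$$

*Proof* Put $u=\psi(x,y)$. Since $\|u\|_1=2\operatorname{tr}u_+-\operatorname{tr}u$, by (A2) we need only bound $\operatorname{tr}u_+$. If $c$ is the support idempotent of $u_+$, then $\operatorname{tr}u_+=\langle c,u\rangle\le\langle c,y\rangle\le\operatorname{tr}y_+$. In a common frame, (A3) and (A1) give $u=\sum u_ic_i$ with $u_i\le\min\{\lambda_i,\mu_i\}$. □

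**Corollary 3.5** *The map $\phi$ is a C-function.*

*Proof* A zero of $\phi$ is a complementary pair by (3.2). At a complementary pair both penalties vanish, and $\psi$ vanishes by (3.4). □

*Remark 3.6* For $\sigma=-1$, (3.1) is the trace inequality of [9, Proposition 4.3]. The proof of Proposition 3.3 adapts that of [9, Theorem 3.6], where $\phi$ is tested against $x_-$, an idea credited there to Xin Chen.

## 4 An explicit bound for level sets

For $x,x'\in V$, let $s_i$ be the inner product of the components of $x-x'$ and $F(x)-F(x')$ in the $i$-th simple ideal. Given $\kappa\ge0$, the map $F$ is *Cartesian $P_*(\kappa)$* (cf. [12]) if
$$\sum_is_i+4\kappa\sum_i(s_i)_+\ge0\qquad\text{for all }x,x'\in V.$$
For $\kappa=0$ this is monotonicity. The left side is positively homogeneous and increasing in each $s_i$. Hence the property passes from $F$ to $(1-t)F+t\,\mathrm{id}$ for $0\le t\le1$.

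**Lemma 4.1** *Let $F$ be Cartesian $P_*(\kappa)$, with $\hat x\succ0$ and $\hat y=F(\hat x)\succ0$. For $x\in V$ and $y=F(x)$ put*
$$\begin{aligned}A&=\langle x_+,y_+\rangle+\langle x_-,y_-\rangle+2\langle x_-,\hat y\rangle+2\langle\hat x,y_-\rangle+\langle\hat x,\hat y\rangle,\\ B&=\langle|x|,\hat y\rangle+\langle\hat x,|y|\rangle+\langle x_+,y_-\rangle+\langle x_-,y_+\rangle .\end{aligned}$$
*Then $\langle x-\hat x,y-\hat y\rangle=A-B$ and $B\le(1+4\kappa)A$.*

*Proof* The identity follows by expansion. In each simple ideal it reads $s_i=A_i-B_i$ with $A_i,B_i\ge0$. Thus $(s_i)_+\le A_i$, and so $0\le A-B+4\kappa A$. □

**Theorem 4.2** *Let $F$ be Cartesian $P_*(\kappa)$. Suppose that $\hat x$ and $\hat y=F(\hat x)$ lie between $\delta e$ and $\Delta e$, where $0<\delta\le\Delta$. Then for every $x\in V$, with $T=\|\Phi(x)\|_1$,*
$$\|x\|_1+\|F(x)\|_1\le\frac{1+4\kappa}{\delta}\left[\langle\hat x,\hat y\rangle+\Big(4\Delta+\frac{1+2\gamma}{\alpha}\Big)T+\min\Big\{T^2,\frac T\beta\Big\}\right].$$
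*For $\beta=0$ the minimum is understood as $T^2$.*

*Proof* We have $B\ge\delta(\|x\|_1+\|F(x)\|_1)$. By (3.2) and the inequality $\langle x_-,y_-\rangle\le\operatorname{tr}x_-\operatorname{tr}y_-$, the bracket is at least $A$. Apply Lemma 4.1. □

Strict feasibility cannot be weakened, as the next theorem shows.

**Theorem 4.3** *For a continuous Cartesian $P_*(\kappa)$ map $F$, the following are equivalent:*

1. *$F$ is strictly feasible.*
2. *There is $C$ such that $\|x\|+\|F(x)\|\le C(1+\|\Phi(x)\|)^2$ for all $x\in V$.*
3. *All level sets $\{x:\|\Phi(x)\|\le t\}$ are bounded.*
4. *$\Phi$ maps $V$ onto $V$.*

*In this case the solution set of the SCCP is nonempty and compact.*

*Proof* Theorem 4.2 gives (1)⇒(2), and (2)⇒(3) is clear. Proposition 3.3, applied to a solution of $\Phi(x)=e$, gives (4)⇒(1).

(1)⇒(4). Fix $w\in V$ and put $\Phi_t(x)=\phi(x,(1-t)F(x)+tx)$. By Theorem 4.2, the solutions of $\Phi_t(x)=w$ are bounded uniformly in $t\in[0,1]$. By (A1) and (A2), the element $u=x-\psi(x,x)$ satisfies $u\succeq0$ and $\|u\|\le\operatorname{tr}u\le C\|x\|$. Consequently
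$$\langle x,\Phi_1(x)\rangle\ge\|x\|^2-C\|x_+\|\,\|x\|+\alpha r^{-1/2}\|x_+\|^3\ge\tfrac12\|x\|^2-C'.$$
So $\Phi_1-w$ has Brouwer degree one on large balls. By homotopy invariance the same holds for $\Phi-w$, which therefore has a zero.

(3)⇒(1). We first show that if $G$ is continuous, Cartesian $P_*(\kappa)$ and strictly feasible, then $G(x)=x^{-1}$ for some $x\succ0$. Let $g(z)=\frac12(z+(z^2+4e)^{1/2})$. Then $g(z)\succ0$, $g(-z)=g(z)^{-1}$ and $g(z)-g(-z)=z$. Put
$$G_t=(1-t)G+t\,\mathrm{id},\qquad H_t(z)=G_t(g(z))-g(-z).$$
Let $\hat x$ be a strictly feasible point of $G$. At a zero of $H_t$, apply Lemma 4.1 to $G_t$ with $x=g(z)$ and $y=x^{-1}$. Here $A=r+\langle\hat x,G_t(\hat x)\rangle$, so $z=x-y$ is bounded uniformly in $t\in[0,1]$. Since $H_1=\mathrm{id}$, the map $H_0$ has a zero, as required.

Now suppose that (1) fails. The set of real $s$ for which $F+se$ is strictly feasible is nonempty, open and closed upwards. It therefore equals $(s^*,\infty)$ for some $s^*\ge0$. For $s>s^*$ choose $x_s\succ0$ with $F(x_s)=x_s^{-1}-se$. These two elements share a frame, with eigenvalues $\lambda_i>0$ and $\mu_i=\lambda_i^{-1}-s$. We have
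$$\min\{\lambda_i,\mu_i\}\le1,\qquad\lambda_i(\mu_i)_+\le1,\qquad(\mu_i)_-\le s.$$
By (3.4), $\Phi(x_s)$ stays bounded as $s\downarrow s^*$. By (3), a subsequence of $x_s$ converges to some $x^*$. Along it $x_s^{-1}=F(x_s)+se$ is bounded. Hence $x^*\succ0$ and $F(x^*)+s^*e=(x^*)^{-1}\succ0$, contrary to the definition of $s^*$.

The final assertion follows from (3), (4) and Corollary 3.5. □

*Remark 4.4* Theorem 4.2 strengthens [9, Theorem 4.7], and Lemma 4.1 is a quantitative form of the argument in [4, Lemma 3.1] and [9, Lemma 4.2]. The link between strict feasibility and nonempty bounded *solution* sets is known for monotone and stably pseudomonotone maps [6]. So is the existence of central points in the monotone case [16].

## 5 The exact order of growth

For a strictly feasible continuous monotone map $F$, let
$$\rho_F(t)=\sup\{\|x\|:\|\Phi(x)\|\le t\}.$$
A class of maps has *growth order $\nu$* on $V$ if both of the following hold:

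- every strictly feasible member satisfies $\rho_F(t)=O(t^\nu)$ as $t\to\infty$;
- some strictly feasible member satisfies $\liminf_{t\to\infty}\rho_F(t)/t^\nu>0$.

We consider the class $\mathcal M$ of continuous monotone maps, its subclass $\mathcal A$ of affine maps $F(x)=Mx+q$, and the subclass $\mathcal S\subset\mathcal A$ in which $M$ is self-adjoint.

The two upper bounds below start in the same way. Let $F\in\mathcal A$ be strictly feasible and let $\nu\ge1$. Suppose that $\|x\|/(1+\|\Phi(x)\|)^\nu$ is unbounded. We take a sequence of points $x$, suppress its index, and write
$$y=F(x),\qquad N=\|x\|,\qquad R=1+\|\Phi(x)\|.$$
We may assume $N/R^\nu\to\infty$ and $x/N\to d$. By (3.2),
$$\|x_-\|+\|y_-\|+\langle x_+,y_+\rangle=O(R)=o(N).\tag{5.1}$$
Since $y/N\to Md$, we obtain $d\succeq0$, $Md\succeq0$ and $\langle d,Md\rangle=0$. As $M+M^*$ is positive semidefinite, it follows that $M^*d=-Md$. Thus $\langle d,F(z)\rangle+\langle Md,z\rangle=\langle d,q\rangle$ for all $z\in V$. Taking $z$ strictly feasible shows that this constant is positive:
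$$\langle d,y\rangle+\langle Md,x\rangle=\langle d,q\rangle>0.\tag{5.2}$$

**Proposition 5.1** *If $V=\mathbb R^r$ or $V$ has rank two, then $\rho_F(t)=O(t)$ for every strictly feasible $F\in\mathcal A$.*

*Proof* Otherwise take a sequence as above with $\nu=1$.

*Case 1: $V=\mathbb R^r$.* By (5.1), $d_i>0$ implies $(y_i)_+\to0$, and $(Md)_i>0$ implies $(x_i)_+\to0$. The left side of (5.2) is then at most $o(1)$, a contradiction.

*Case 2: $r=2$.* Lemma 4.1 with $\kappa=0$ gives, for some $\delta>0$,
$$\delta N+\langle x_+,y_-\rangle\le\langle x_-,y_-\rangle+O(R).$$
So eventually $\langle x_+,y_-\rangle<\langle x_-,y_-\rangle$, and in particular $x_-$ and $y_-$ are nonzero. Take spectral decompositions $x=\lambda c+\lambda'c'$ and $y=\mu f+\mu'f'$ with $\lambda\ge\lambda'$ and $\mu\ge\mu'$. Then $\lambda',\mu'<0$, $\lambda'=O(R)$ and $\lambda/N\to1$.

Whenever $\mu>0$, the strict inequality gives $\lambda\langle c,f'\rangle<|\lambda'|$. Hence eventually $\langle c,f\rangle=1-\langle c,f'\rangle\ge\frac12$, and so $\lambda\mu\le2\langle x_+,y_+\rangle=O(R)$. We conclude that $y_+\to0$. Therefore $Md=\lim y/N=0$ and $\langle d,y\rangle\le o(1)$, contradicting (5.2). □

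**Proposition 5.2** *If $V=L\oplus\mathbb R^m$ with $L$ a Lorentz algebra, then $\rho_F(t)=O(t^{3/2})$ for every strictly feasible $F\in\mathcal S$.*

*Proof* Otherwise take a sequence as above with $\nu=3/2$. We pass to subsequences freely. Since $M^*=M$, we have $Md=0$. For $u=x-\hat x$, Lemma 4.1 and (5.1) give
$$\|Mu\|^2\le\|M\|\langle u,Mu\rangle\le\|M\|A=O(R^2).$$
Thus $Mx$ and $y$ are $O(R)$.

*Step 1: a polyhedral cone.* Write $x=(x_0,\xi)$, $y=(y_0,\eta)$ and let $d_0$ be the component of $d$ in $L$. We may assume that $\xi_i/R\to\infty$ for $i$ in some index set $I$, and $\xi_i=O(R)$ for $i\notin I$. Define
$$Q=\{w=(w_0,\zeta)\in\ker M:\ \zeta_i\ge0\ (i\in I),\ \zeta_i=0\ (i\notin I)\}.$$
Then $d\in Q$, and Hoffman's theorem gives $\operatorname{dist}(x,Q)=O(R)$. By (5.1), $(\eta_i)_+\to0$ for $i\in I$. Also $\langle w,y\rangle=\langle w,q\rangle$ for $w\in\ker M$. Hence
$$\liminf\,\langle w_0,y_0\rangle\ge\langle w,q\rangle\qquad\text{for each }w\in Q.\tag{5.3}$$
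We shall find $w\in Q$ violating (5.3).

*Step 2: the frames in $L$.* Take spectral decompositions $x_0=\lambda c+\lambda'c'$ and $y_0=\mu f+\mu'f'$ with $\lambda\ge\lambda'$ and $\mu\ge\mu'$. By (5.2) and (5.3) with $w=d$, we have $d_0\ne0$, and $\mu$ is eventually bounded below by a positive constant. Moreover $\lambda/N\to\bar\lambda>0$.

By (5.1), the nonnegative numbers
$$\lambda\mu\langle c,f\rangle,\qquad\lambda'_+\mu\langle c',f\rangle,\qquad\lambda\mu'_+\langle c,f'\rangle$$
are all $O(R)$. The first bound gives $\mu\langle c,f\rangle\to0$, so $\langle c',f\rangle=\langle c,f'\rangle=1-\langle c,f\rangle\to1$. The other two bounds, together with $x_-=O(R)$, then give
$$\lambda'=O(R),\qquad\mu'_+\to0 .$$
It follows that $c\to\bar c:=d_0/\bar\lambda$, which is a primitive idempotent. Since $\|c-f'\|^2=2\langle c,f\rangle$, also $f'\to\bar c$.

Put $\theta=\|f'-\bar c\|$ and $\tau=\mu-\mu'$, and let $e_0$ be the unit of $L$. Then $\theta\to0$, $y_0=\mu'e_0+\tau f$ and $\langle\bar c,f\rangle=\theta^2/2$. By (5.3) with $w=d$, the quantity $\langle\bar c,y_0\rangle=\mu'+\tau\theta^2/2$ has positive lower limit. Since $\mu'_+\to0$, there is $\varepsilon>0$ such that eventually
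$$\tau\theta^2\ge\varepsilon,\qquad|\mu'|\le\tau\theta^2.\tag{5.4}$$
In particular $\mu/\tau\to1$, so $\tau\|c-f'\|^2\to0$. Combining this with (5.4), $\tau=O(R)$ and $N/R^{3/2}\to\infty$, we obtain
$$\|c-f'\|=o(\theta),\qquad R=o(\lambda\theta).\tag{5.5}$$

*Step 3: the direction of rotation.* We may assume $(f'-\bar c)/\theta\to h$. Then $\|h\|=1$ and $\langle h,e_0\rangle=\langle h,\bar c\rangle=0$. By (5.5), also $(c-\bar c)/\theta\to h$.

Define the linear map $\Lambda:V\to L$ by $\Lambda w=w_0-\langle w_0,\bar c\rangle\bar c$. We have $\Lambda x=\lambda\Lambda(c-\bar c)+O(R)$, so $\Lambda x/(\lambda\theta)\to h$. Since $\operatorname{dist}(x,Q)=o(\lambda\theta)$, the vector $h$ lies in the closure of $\Lambda Q$. This cone is polyhedral and hence closed. So there is $w\in Q$ with $w_0=h+s\bar c$ for some real $s$.

Finally, $\langle h,f\rangle=-\langle h,f'-\bar c\rangle=-\theta(1+o(1))$. By (5.4),
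$$\langle w_0,y_0\rangle=\tau\langle h,f\rangle+s(\mu'+\tau\theta^2/2)=-\tau\theta(1+o(1)).$$
This tends to $-\infty$ because $\tau\theta\ge\varepsilon/\theta$, contradicting (5.3). □

We turn to lower bounds. In Examples 5.3, 5.4, 5.6 and 5.7 we take $\beta=0$ and $t\ge1$. For a row vector $v$ we write $[v]=v^{\mathsf T}v$, so that $\langle[u],[v]\rangle=(u\cdot v)^2$.

**Example 5.3** (order $2$ in $\mathcal M$) Let $r\ge2$. Take orthogonal primitive idempotents $c_1,c_2$ and put $x_i=\langle x,c_i\rangle$. Let $F$ be the gradient of the analytic convex function
$$\log\big(\exp(x_1^2)+\exp(x_2)\big)+\langle e-c_1-c_2,x\rangle .$$
Then $F(e)\succ0$. At $x=-tc_1+\frac12t^2c_2$, both $x_-$ and $y=F(x)$ are $O(t)$, and
$$x_+y_+=\tfrac12t^2\big(1+\exp(t^2/2)\big)^{-1}c_2$$
is bounded. By (3.3), $\Phi(x)=O(t)$, while $\|x\|\ge t^2/2$.

**Example 5.4** (order $2$ in $\mathcal A$) On $W=\mathbb S^2\oplus\mathbb R$ let
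$$F_W(X,\xi)=\left(\begin{pmatrix}2-X_{22}&-\xi\\-\xi&X_{11}\end{pmatrix},\ 2X_{12}\right).$$
Its linear part is skew-adjoint. The point with $X_{11}=X_{22}=1$ and $X_{12}=\xi=\frac12$ is strictly feasible. At $x=([t,-1],-t)$ we have $F_W(x)=([1,t],-2t)$.

If $V$ contains $W$, put $F(z)=F_W(\Pi z)+e-e_W$, where $\Pi$ is the orthogonal projection onto $W$ and $e_W$ is the unit of $W$. Then $F\in\mathcal A$, and adding $e-e_W$ to the strictly feasible point above shows that $F$ is strictly feasible. The elements $x$ and $y=F(x)$ share a frame, $x_+y_+=0$, and $x_-,y_-$ are $O(t)$. By (3.4), $\Phi(x)=O(t)$, while $\|x\|\ge t^2$.

The self-adjoint examples come from an interpolation lemma.

**Lemma 5.5** *Let $x(t)=\sum_{i=0}^nt^iu_i$, with $n\ge3$, and $y(t)=v_0+tv_1+t^2v_2$ be curves in $V$. Put $Z=\operatorname{span}\{u_3,\dots,u_n\}$. Suppose that:*

1. *$\langle x(t)-x(0),y(s)-y(0)\rangle=\sum_{i,j=1}^2g_{ij}t^is^j$, where $G=(g_{ij})$ is symmetric and positive definite;*
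2. *$Z\cap\overline\Omega=\mathbb R_+u_n$ and $\langle u_n,v_0\rangle>0$.*

*Then some strictly feasible $F\in\mathcal S$ satisfies $F(x(t))=y(t)$ for all $t$.*

*Proof* By (1), $v_1,v_2\perp Z$ and $\langle u_i,v_j\rangle=g_{ij}$ for $i,j\in\{1,2\}$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_n\}^\perp$. Define
$$Mw=\sum_{i,j=1}^2(G^{-1})_{ij}\langle v_j,w\rangle v_i+\Pi w,\qquad q=v_0-Mu_0 .$$
Then $M$ is self-adjoint and positive semidefinite, $MZ=0$, and $Mu_i=v_i$ for $i=1,2$. So $F(x)=Mx+q$ maps $x(t)$ to $y(t)$. If $\langle w,Mw\rangle=0$, then $w\in\operatorname{span}\{u_1,\dots,u_n\}$ and $w\perp v_1,v_2$. As $G$ is invertible, this forces $w\in Z$.

Suppose that the convex sets $M\Omega+q$ and $\Omega$ are disjoint. Separating them gives $w\ne0$ with $w\succeq0$, $Mw\preceq0$ and $\langle w,q\rangle\le0$. Then $\langle w,Mw\rangle=0$, so $w$ is a positive multiple of $u_n$. This contradicts $\langle u_n,q\rangle=\langle u_n,v_0\rangle>0$. □

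**Example 5.6** (order $3/2$ in $\mathcal S$) Suppose that $V$ contains $\mathbb S^2\oplus\mathbb R$, and let
$$x(t)=\big(t[t,1],\,-5t^2-2t\big),\qquad y(t)=\big([1,-t],\,-t^2-t\big).$$
Then
$$\langle x(t),y(s)\rangle=t^3+2ts+3ts^2+3t^2s+5t^2s^2 .$$
Lemma 5.5 applies with $u_3=([1,0],0)$ and $G=\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)$. We have $x(t)_+y(t)_+=0$, and $x(t)_-$ and $y(t)$ are $O(t^2)$. By (3.3), $\Phi(x(t))=O(t^2)$, while $\|x(t)\|\ge t^3$.

**Example 5.7** (order $2$ in $\mathcal S$) If $V$ contains $\mathbb S^2\oplus\mathbb S^2$, let
$$x(t)=\big(t^2[t,1],\ t^2[t,2]-4[2,-t]\big),\qquad y(t)=\big([1,-t],\ -[\tfrac12,-t]\big).$$
Then
$$\langle x(t),y(s)\rangle=t^2(t-s)^2-t^2(\tfrac t2-2s)^2+4(1+ts)^2=\tfrac34t^4+8ts+t^2s^2+4 .$$
If $V$ contains $\mathbb S^3$, let
$$x(t)=t^2[t,1,2]-\tfrac92[2,0,-t],\qquad y(t)=[1,-t-1,\tfrac12]-[\tfrac12,-\tfrac12,-t-2].$$
Then
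$$\begin{aligned}\langle x(t),y(s)\rangle&=t^2\big\{(t-s)^2-(\tfrac t2-2s-\tfrac92)^2\big\}-\tfrac92\big\{(2-\tfrac t2)^2-(1+2t+ts)^2\big\}\\&=\tfrac34t^4+9ts+\tfrac32t^2s^2+(\text{a cubic in }t\text{ alone}).\end{aligned}$$
Thus $G$ is $\operatorname{diag}(8,1)$ or $\operatorname{diag}(9,\frac32)$. In both cases $u_4\succeq0$ and $\langle u_4,v_0\rangle=\frac34$. The first matrix block of $au_4+bu_3$ has $(1,1)$ entry $a$, $(1,2)$ entry $b$ and $(2,2)$ entry $0$. Hence $Z\cap\overline\Omega=\mathbb R_+u_4$, and Lemma 5.5 applies.

In each difference of rank one matrices above, the two vectors are orthogonal, so the formulas display the positive and negative parts. Also $(t,1)\perp(1,-t)$ and $(t,1,2)\perp(1,-t-1,\frac12)$. Therefore $x(t)_+y(t)_+=0$, and $x(t)_-$ and $y(t)$ are $O(t^2)$. By (3.3), $\Phi(x(t))=O(t^2)$, while $\|x(t)\|\ge t^4$.

We can now state the main result.

**Theorem 5.8** *Let $\psi$ be admissible and $\alpha>0$. If $\beta=0$, the growth orders of $\mathcal M$, $\mathcal A$ and $\mathcal S$ are as follows, where $L$ denotes any Lorentz algebra.*

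| $V$ | $\mathcal M$ (monotone) | $\mathcal A$ (affine) | $\mathcal S$ (self-adjoint) |
|---|:-:|:-:|:-:|
| $\mathbb R$ | $1$ | $1$ | $1$ |
| $\mathbb R^r$ with $r\ge2$, or $L$ | $2$ | $1$ | $1$ |
| $L\oplus\mathbb R^m$ with $m\ge1$ | $2$ | $2$ | $3/2$ |
| every other algebra | $2$ | $2$ | $2$ |

*If $\beta>0$, all three classes have growth order $1$ on every $V$.*

*Proof* The constant map $F\equiv e$ belongs to $\mathcal S$ and is strictly feasible. By (3.3) it satisfies $\Phi(te)=O(t)$. This gives the lower bound $1$ for every $\beta\ge0$, and Theorem 4.2 then settles the case $\beta>0$.

Let $\beta=0$. Theorem 4.2 gives the upper bound $2$ throughout.

For $V=\mathbb R$, let $F\in\mathcal M$ be strictly feasible. If $x<0$, then $|x|\le|\Phi(x)|$ by (3.2). If $x\ge0$, the term $\langle x_-,y_-\rangle$ in Lemma 4.1 vanishes, so $|x|=O(1+|\Phi(x)|)$. This proves the first row.

The second row follows from Proposition 5.1 and Example 5.3. The third follows from Proposition 5.2 and Examples 5.4 and 5.6.

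Any remaining algebra has either a simple ideal of rank at least three or two simple ideals of rank at least two. It therefore contains $\mathbb S^3$ or $\mathbb S^2\oplus\mathbb S^2$. Example 5.7 and the inclusions $\mathcal S\subset\mathcal A\subset\mathcal M$ give the last row. □

**Corollary 5.9** *Let $F$ be a strictly feasible member of $\mathcal A$ or of $\mathcal S$, with solution set $X^*$, and let $\nu$ be the growth order of that class. There are $C>0$ and $\vartheta\in(0,1]$ such that*
$$\operatorname{dist}(x,X^*)\le C\big(\|\Phi(x)\|^\vartheta+\|\Phi(x)\|^\nu\big)\qquad\text{for all }x\in V.$$
*For large residuals, no exponent smaller than $\nu$ works for all strictly feasible members of the class.*

*Proof* The set $X^*$ is nonempty and compact by Theorem 4.3. So Theorem 5.8 gives both the bound for $\|\Phi(x)\|\ge1$ and its sharpness. The function
$$\ell(x)=\operatorname{tr}x_-+\operatorname{tr}F(x)_-+\langle x_+,F(x)_+\rangle$$
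is continuous and semialgebraic, and its zero set is $X^*$. On a closed ball containing $\{\|\Phi\|\le1\}$, the Łojasiewicz inequality [2, Corollary 2.6.7] gives $\operatorname{dist}(x,X^*)\le C\ell(x)^\vartheta$. Finally, $\ell\le C'\|\Phi\|$ by (3.2). □

*Remark 5.10* On the orthant, global error bounds for monotone affine problems go back to Mangasarian and Shiau [13]. Their residual involves the full gap $\langle x,F(x)\rangle$, which includes $\langle x_-,F(x)_-\rangle$. The term $-\beta x_-y_-$ plays a similar role inside a C-function.

## 6 Concluding remarks

For strictly feasible monotone problems, the worst-case growth order of level sets does not depend on which admissible function is penalized, nor on $\alpha$. It depends only on the cone, the class of maps, and whether the negative parts are penalized too. For affine monotone maps and $\beta=0$, adjoining a single half-line to a Lorentz cone already raises the order from $1$ to $2$.

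Theorem 5.8 concerns the worst case over a class. We have not determined which exponents occur for individual affine problems, nor the best local exponent $\vartheta$ in Corollary 5.9. The effect of the second penalty on Newton-type methods also remains to be studied.
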